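# Quasi-polynomial versus exponential approximation schemes for a knapsack problem with double packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cooperative version of the bilevel knapsack problem of Chen and Zhang. Two players fill their own knapsacks from a common item set, and an item of profit $p_i$ that is packed by both yields $p_i+a_i$ to each. Qiu and Kern approximate the maximum total profit within $1-\epsilon$ in time $n^{O(1/\epsilon)}$, and they rule out a fully polynomial scheme by means of very negative modifiers $a_i$. We ask whether the obstacle is the second capacity constraint or the sign of the modifiers. It is the sign. If all $a_i\ge0$, time $2^{O(\log^2(1/\epsilon))}$ suffices, up to a factor polynomial in the input size. Arbitrary modifiers can be handled in time $2^{O(1/\epsilon)}$. Under the Exponential Time Hypothesis this is optimal already for unit profits and any fixed negative modifier. The dichotomy extends to any fixed number of knapsacks in which each item has one common weight, and the dividing line is supermodularity. In particular, incremental knapsack with a fixed number of periods has a scheme that is quasi-polynomial in $1/\epsilon$. Whether non-negative modifiers allow a fully polynomial scheme remains open.

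*Keywords:* Knapsack, Approximation scheme, Supermodularity, Pareto optimality, Natarajan dimension

## 1. Introduction

A single knapsack can be filled to within a factor $1-\epsilon$ of the optimum in time polynomial in the input size and in $1/\epsilon$ [1]. A second capacity constraint usually destroys this property. Unless $P=NP$, there is no fully polynomial time approximation scheme (FPTAS) for the two-dimensional knapsack problem [2], nor for packing disjoint item sets into two knapsacks [3]. For the latter problem, Jansen, Land and Land [4] exclude even running time $2^{o(1/\epsilon)}|I|^{O(1)}$ under the Exponential Time Hypothesis (ETH). Here $|I|$ denotes the input size.

Chen and Zhang [5] introduced a model in which the two item sets may overlap. A leader and a follower own one knapsack each. Item $i$ has weight $w_i$ and profit $p_i$, and if both players pack it, each of them receives $p_i+a_i$. The model is called *beneficial* if the modifiers $a_i$ are non-negative and *competitive* if they are negative. Qiu and Kern [6] compare the leader's solutions with the *cooperative optimum*, the largest total profit the two players can reach together. Their algorithms for the leader call a polynomial time approximation scheme (PTAS) for this optimum as a subroutine. They explain the absence of an FPTAS by letting $a_i\to-\infty$, which forces the two item sets to be disjoint.

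That argument says nothing about the beneficial model, where the knapsacks are still coupled and both capacities must be respected exactly. This leads to our question: *is an exponential dependence on $1/\epsilon$ still necessary when double packing is rewarded?*

Results on neighbouring problems suggest that it is. Multistage knapsack pays a bonus for repeating a decision in consecutive steps. Bampis, Escoffier and Teiller [7] gave a PTAS for a fixed number of steps and excluded an FPTAS for two steps, using weights that change between the steps. The cooperative problem is also a special case of unsplittable flow with bag constraints on a path of two edges. For that problem, Doron-Arad, Grandoni and Kulik [8] excluded an FPTAS and gave a scheme with running time $2^{(1/\epsilon)^{O(1/\epsilon)}}|I|^{O(1)}$. They obtain an FPTAS on paths of fixed length when there are no bags, that is, when each item can be packed in only one way.

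A third relative is incremental knapsack, in which the sets packed in $T$ periods must be nested. It is strongly NP-hard when $T$ is part of the input [9]. Della Croce, Pferschy and Scatamacchia [10] gave a scheme with running time $(nT)^{O(T/\epsilon)}|I|^{O(1)}$, and Aouad and Segev [11] gave a PTAS for arbitrary $T$. We are not aware of an earlier scheme that is subexponential in $1/\epsilon$, even for $T=2$.

We show that the answer to our question is no (*cf.* Fig. 1). More generally, let the number of knapsacks be fixed, and let each item have the same weight in all of them and a profit that depends on the set of knapsacks containing it. If these profit functions are supermodular, then time $2^{O(\log^2(1/\epsilon))}|I|^{O(1)}$ suffices. This covers incremental knapsack with fixed $T$, and multistage knapsack with a fixed number of steps and unchanging weights. Conversely, any one monotone profit function that is not supermodular forces exponential dependence on $1/\epsilon$ under ETH, and we give an algorithm that matches this bound.

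| Modifiers | Qiu and Kern [6] | This paper | Excluded by ETH |
|---|---|---|---|
| all $a_i\ge0$ | $n^{O(1/\epsilon)}$ | $2^{O(\log^2(1/\epsilon))}$ | |
| negative $a_i$ allowed | $n^{O(1/\epsilon)}$ | $2^{O(1/\epsilon)}$ | $2^{o(1/\epsilon)}$ |

**Fig. 1.** Time needed to approximate the cooperative optimum, up to factors $|I|^{O(1)}$. The lower bound for $a_i\to-\infty$ is from [4]. We extend it to every fixed negative modifier.

The central step is a bound on the number of Pareto optimal packings that does not depend on the weights. We show that these packings form a family of logarithmic Natarajan dimension, a notion from multiclass learning [12,13]. The proof combines uncrossing with a pigeonhole argument on subset sums, similar to the one that Eisenbrand and Shmonin [14] use to bound supports in integer programming.

Section 2 defines the problem and recalls a dynamic program for it. Section 3 bounds the number of Pareto points. Section 4 contains the approximation schemes, the lower bound and the applications. Section 5 lists what remains open.

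## 2. Cooperative packing with independent knapsacks

Let $N=\{1,\dots,n\}$ be the item set. Weights are positive integers, capacities are non-negative integers, and $p_i\ge0$. The cooperative problem, called (P3) in [6], reads

$$
\begin{aligned}
\max\ &\sum_{i\in N}p_i(x_i+y_i)+2\sum_{i\in N}a_ix_iy_i\\
\text{s.t. }&\sum_{i\in N}w_ix_i\le W_1,\qquad \sum_{i\in N}w_iy_i\le W_2,\qquad x,y\in\{0,1\}^N.
\end{aligned}\tag{P1}
$$

We work with a version for $m$ knapsacks $M=\{1,\dots,m\}$. Throughout, $m$ is fixed, constants in $O(\cdot)$ may depend on it, and logarithms have base 2.

A *state* is a subset of $M$. A *packing* $\sigma$ assigns to each item $i$ a state $\sigma_i$, the set of knapsacks that contain $i$. Item $i$ has a *profit function* $f_i:2^M\to\mathbb Q$ with $f_i(\emptyset)\ge0$. The profit of $\sigma$ and its load on knapsack $j$ are

$$
f(\sigma)=\sum_{i\in N}f_i(\sigma_i),\qquad L_j(\sigma)=\sum_{i:\,j\in\sigma_i}w_i .
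$$

The problem is

$$
\max\ f(\sigma)\quad\text{s.t.}\quad L_j(\sigma)\le W_j\ \text{ for all } j\in M. \tag{P2}
$$

We write $OPT$ for its value. A packing is *feasible* if it satisfies the capacity constraints. A function $g$ on states is *supermodular* if

$$
g(A)+g(B)\le g(A\cup B)+g(A\cap B)\quad\text{for all }A,B\subseteq M.
$$

Problem (P1) is the case $m=2$ with $f_i(\emptyset)=0$, $f_i(\{1\})=f_i(\{2\})=p_i$ and $f_i(\{1,2\})=2p_i+2a_i$. This function is supermodular exactly when $a_i\ge0$.

Removing an item from a knapsack preserves feasibility. Hence $OPT$ does not change if we replace each $f_i$ by its *monotone closure*

$$
\hat f_i(A)=\max_{B\subseteq A}f_i(B).
$$

A packing for the closures is converted back by shrinking each state to a maximizer. The closure of a supermodular function $g$ is supermodular: if $A'\subseteq A$ and $B'\subseteq B$ are maximizers, then

$$
\hat g(A)+\hat g(B)\le g(A'\cup B')+g(A'\cap B')\le\hat g(A\cup B)+\hat g(A\cap B).
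$$

The next definitions ignore the capacities. The *outcome* of $\sigma$ is the vector $(L_1(\sigma),\dots,L_m(\sigma),f(\sigma))$. A packing $\tau$ *weakly dominates* $\sigma$ if $f(\tau)\ge f(\sigma)$ and $L_j(\tau)\le L_j(\sigma)$ for all $j$. It *dominates* $\sigma$ if, in addition, the outcomes differ. An undominated packing is *Pareto optimal*, and its outcome is a *Pareto point*.

**Example.** In (P1), let $p_i=1$, $a_i=a<0$ and $w_i=2^n+2^{i-1}$. Split $N$ into two sets $X$ and $Y$, one for each knapsack, and suppose that $(X',Y')$ weakly dominates $(X,Y)$. The loads give $|X'|\le|X|$ and $|Y'|\le|Y|$. The profit gives $|X'|+|Y'|+2a|X'\cap Y'|\ge n$. So $(X',Y')$ is again a split of $N$. Its two loads have the same sum as those of $(X,Y)$, and hence the outcomes coincide. Different splits have different loads, so there are at least $2^n$ Pareto points, however close $a$ is to zero.

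In Section 3 we show that this cannot happen with non-negative modifiers and small integer profits.

### 2.1. Dynamic programming for (P2)

We use the method of Nemhauser and Ullmann [15]. Let $\mathcal L_0$ consist of the packing of no items. To obtain $\mathcal L_t$, extend every member of $\mathcal L_{t-1}$ by every state for item $t$. Then delete each candidate that is dominated by another candidate, and keep only one candidate per outcome.

By induction, every packing of the items $1,\dots,t$ is weakly dominated by a member of $\mathcal L_t$. Indeed, we may replace its first $t-1$ states by a weakly dominating member of $\mathcal L_{t-1}$. The result is a candidate, and every candidate is weakly dominated by a survivor.

It follows that the members of $\mathcal L_t$ are Pareto optimal for the first $t$ items, and they have distinct outcomes. So if every prefix of the item list has at most $K$ Pareto points, then $\mathcal L_n$ is computed in time $K^2|I|^{O(1)}$. Its best feasible member solves (P2).

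## 3. The number of Pareto points

In this section all $f_i$ are supermodular and take values in $\{0,1,\dots,P\}$, where $P\ge1$. For a set $S$ of items we write $w(S)=\sum_{i\in S}w_i$, and likewise for other item parameters.

We may assume that distinct item sets have distinct weights. To see this, put $w_i'=2^nw_i+2^{i-1}$. These weights have the required property, and $w(S)=\lfloor w'(S)/2^n\rfloor$. Let $\sigma$ be Pareto optimal for $w$, and let $\tau$ be Pareto optimal for $w'$ and weakly dominate $\sigma$ under $w'$. Then $\tau$ weakly dominates $\sigma$ under $w$, so the two have the same outcome under $w$. It therefore suffices to count the Pareto optimal packings for $w'$.

A *pattern* consists of a set $S\subseteq N$ and, for each $i\in S$, an unordered pair of distinct states. A family $\mathcal F$ of packings *shatters* the pattern if each of the $2^{|S|}$ ways to select one state from every pair occurs as the restriction to $S$ of a member of $\mathcal F$. Every non-empty family shatters the empty pattern. The largest size of a shattered pattern is the Natarajan dimension of $\mathcal F$.

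The following lemma is a counting form of Natarajan's lemma [12,13]. We include its short proof.

**Lemma 1.** *Every family $\mathcal F$ of packings shatters at least $|\mathcal F|$ patterns.*

**Proof.** We use induction on $n$, the case $n=0$ being trivial. For a state $A$, let $\mathcal F_A$ consist of the members of $\mathcal F$ with $\sigma_n=A$, restricted to the first $n-1$ items. For a pattern $\pi$ on these items, let $c(\pi)$ be the number of states $A$ for which $\mathcal F_A$ shatters $\pi$. By induction,

$$
|\mathcal F|=\sum_A|\mathcal F_A|\le\sum_\pi c(\pi).
$$

If $c(\pi)\ge1$, then $\mathcal F$ shatters $\pi$. If both $\mathcal F_A$ and $\mathcal F_B$ shatter $\pi$, where $A\ne B$, then $\mathcal F$ also shatters the extension of $\pi$ that gives item $n$ the pair $\{A,B\}$. So each $\pi$ with $c(\pi)\ge1$ yields $1+\binom{c(\pi)}2\ge c(\pi)$ patterns shattered by $\mathcal F$. Different $\pi$ yield different patterns. □

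Next we show that Pareto optimal packings shatter only small patterns.

**Lemma 2.** *In a pattern shattered by the Pareto optimal packings, each pair $\{A,B\}$ is assigned to at most $d=2\log(P+1)+1$ items.*

**Proof.** Name the two states so that $B\setminus A\ne\emptyset$. Let $S'$ be the set of items with this pair, and put

$$
h_i=f_i(A\cup B)-f_i(A)\qquad(i\in S').
$$

We claim that distinct subsets of $S'$ have distinct $h$-sums. Suppose not. After deleting the common items of two subsets with equal sums, we have disjoint sets $X,Y\subseteq S'$, not both empty, with $h(X)=h(Y)$. Their weights differ, say $w(X)<w(Y)$.

Since the pattern is shattered, some Pareto optimal packing $\sigma$ gives state $A$ to all items of $X$ and state $B$ to all items of $Y$. Let $\tau$ arise from $\sigma$ by giving state $A\cup B$ to the items of $X$ and state $A\cap B$ to the items of $Y$.

In every knapsack of $B\setminus A$, the set $Y$ is replaced by $X$, so the load strictly decreases. The contents of all other knapsacks stay the same. By supermodularity, $f_i(B)-f_i(A\cap B)\le h_i$, and therefore

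$$
f(\tau)-f(\sigma)=h(X)-\sum_{i\in Y}\bigl(f_i(B)-f_i(A\cap B)\bigr)\ge h(X)-h(Y)=0 .
$$

Thus $\tau$ dominates $\sigma$. This contradiction proves the claim.

Let $k=|S'|$. The $2^k$ subset sums are distinct integers in an interval of length $\sum_{i\in S'}|h_i|\le kP$. Using $k\le2^{(k+1)/2}$, we get

$$
2^k\le kP+1\le2^{(k+1)/2}(P+1),
$$

which gives $k\le d$. □

A pattern is determined by listing, for each of the $\binom{2^m}2$ pairs of states, the items that receive this pair. There are at most $(n+1)^d$ item sets of size at most $d$. Lemmas 1 and 2 therefore bound the number of Pareto optimal packings, and the bound applies to every prefix of the item list as well. With Section 2.1 we obtain our first result.

**Theorem 1.** *If all profit functions are supermodular with values in $\{0,\dots,P\}$, then the number of Pareto points is at most*

$$
(n+1)^{\binom{2^m}{2}\,(2\log(P+1)+1)},
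$$

*whatever the weights are. For fixed $m$, the list $\mathcal L_n$ and an optimal solution of (P2) can be computed in time $(n+1)^{O(\log(P+1))}|I|^{O(1)}$.*

**Remark 1.** It is essential that an item weighs the same in every knapsack, since this lets one comparison $w(X)<w(Y)$ serve all knapsacks of $B\setminus A$. With player-dependent weights, the beneficial model with $p_i=0$ is the two-dimensional knapsack problem.

## 4. Approximation schemes

Rounding all profits and applying Theorem 1 would put $\log n$ into the exponent of the running time. We avoid this by treating items of small profit with a linear program. Both of our algorithms start with the following preparation.

Assume that $1/\epsilon$ is an integer and at least 2. Replace $f_i$ by $\hat f_i-\hat f_i(\emptyset)$. The subtracted constants are non-negative, so a $(1-\epsilon)$-approximation for the new instance gives one for the old instance.

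Next let $M_i=\{j\in M: w_i\le W_j\}$ and replace $f_i(A)$ by $f_i(A\cap M_i)$. This does not change the profit of any feasible packing. The resulting functions are monotone and vanish on $\emptyset$. They are supermodular if the closures $\hat f_i$ were.

Let $F=\max_if_i(M)$. Then $F\le OPT\le nF$, and we may assume $F>0$. We run each algorithm for $U=2^tF$ with $t=0,\dots,\lceil\log n\rceil$, and return the best packing found. Every run has $0\le f_i\le U$. In the analysis of the profit we consider a run with

$$
OPT\le U\le2\,OPT .
$$

Put $\theta=\epsilon U/m$. State $A$ is *large* for item $i$ if $f_i(A)>\theta$, and *small* otherwise. A feasible packing has at most $m/\epsilon$ items in large states.

Suppose that we have fixed the states of some items, leaving a set $N'$ of items and capacities $c_j\ge0$. We *complete* this partial packing with the linear program below. It has a variable $z_{iA}$ for every $i\in N'$ and every state $A$ that is small for $i$.

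$$
\begin{aligned}
\max\ &\sum_{i,A}f_i(A)z_{iA}\\
\text{s.t. }&\sum_Az_{iA}=1\quad(i\in N'),\\
&\sum_i\sum_{A\ni j}w_iz_{iA}\le c_j\quad(j\in M),\qquad z\ge0 .
\end{aligned}\tag{P3}
$$

The rounding is the usual one (*cf.* Frieze and Clarke [16]).

**Lemma 3.** *In polynomial time we can find a packing of $N'$ that respects the capacities $c_j$ and whose profit is at least the value of (P3) minus $\epsilon U$.*

**Proof.** The program is feasible because $\emptyset$ is small for every item. An optimal basic solution has at most $|N'|+m$ positive variables, and every item has at least one. So at most $m$ items have more than one. Give these items the state $\emptyset$, and give every other item the state of its positive variable. The loss is at most $m\theta=\epsilon U$. □

### 4.1. The beneficial model: supermodular profits

Assume that all $f_i$ are supermodular. We first confine the large states to few items by keeping the lightest items of each profit class, as in [1,8]. Some care is needed, because a kept item may already be in use in a small state.

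Let $q=m/\epsilon^2$. If $A$ is large for $i$, we say that $i$ has the *type* $(A,\lfloor f_i(A)/(\epsilon\theta)\rfloor)$. An item may have several types. Since $U/(\epsilon\theta)=q$, there are at most $2^m(q+1)$ types. For each type, select the $q$ lightest items having it, or all of them if there are fewer. Let $R$ be the set of selected items. Then $|R|=O(\epsilon^{-4})$.

**Lemma 4.** *Some feasible packing of profit at least $OPT-2\epsilon U$ uses large states only for items in $R$.*

**Proof.** Start with an optimal packing. Suppose that an item $i\notin R$ is in a large state $A$. Then $q$ items of the corresponding type were selected, and none of them is heavier than $i$. The current packing is feasible, so its profit is at most $U$. Hence one of these items, say $i'$, currently earns at most $U/q=\epsilon\theta$.

Give $i'$ the state $A$ and give $i$ the state $\emptyset$. No load increases. We lose at most $\epsilon\theta$ from the old state of $i'$, and at most $\epsilon\theta$ from the difference between $f_i(A)$ and $f_{i'}(A)$.

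Each such step reduces the number of items outside $R$ that are in large states. So there are at most $m/\epsilon$ steps, and the total loss is at most $2m\theta=2\epsilon U$. □

If $R$ is empty, Lemmas 3 and 4 show that completing the empty partial packing gives profit at least $OPT-3\epsilon U$. So assume $R\ne\emptyset$.

We now round the profits on $R$. Rounding down can destroy supermodularity, so we add a correction. With $\kappa=\epsilon U/(m^2|R|)$, define

$$
g_i(A)=\left\lfloor\frac{f_i(A)}{\kappa}\right\rfloor+\binom{|A|}{2}\qquad(i\in R).
$$

**Lemma 5.** *Each $g_i$ is supermodular, with non-negative integer values of size $O(\epsilon^{-5})$. If two packings $\sigma,\tau$ of $R$ satisfy $g(\tau)\ge g(\sigma)$, then $f(\tau)\ge f(\sigma)-\epsilon U$.*

**Proof.** Consider $g_i(A\cup B)+g_i(A\cap B)-g_i(A)-g_i(B)$. It is zero if one of $A,B$ contains the other. Otherwise the binomial terms contribute $|A\setminus B|\cdot|B\setminus A|\ge1$. As $f_i$ is supermodular, the four floors contribute an integer greater than $-2$, hence at least $-1$. So $g_i$ is supermodular.

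The values are at most $U/\kappa+\binom m2=O(|R|/\epsilon)$. Finally, $-\kappa\le\kappa g_i(A)-f_i(A)\le\binom m2\kappa$ for all $A$. Thus $g(\tau)\ge g(\sigma)$ implies

$$
f(\tau)\ge f(\sigma)-|R|\Bigl(1+\tbinom m2\Bigr)\kappa\ge f(\sigma)-\epsilon U. \qquad\square
$$

**Algorithm 1.** Run the dynamic program of Section 2.1 on the items of $R$ with profit functions $g_i$. Complete each feasible member of the final list with the items of $N\setminus R$. Return the best packing obtained.

Let $\sigma$ be the packing of Lemma 4. Its restriction to $R$ is weakly dominated, with respect to $g$, by a member $\tau$ of the list. Then $\tau$ is feasible and leaves enough room for the restriction of $\sigma$ to $N\setminus R$. That restriction uses only small states, so it is a feasible solution of (P3). By Lemmas 3 and 5, the algorithm earns at least

$$
f(\sigma)-2\epsilon U\ge OPT-4\epsilon U\ge(1-8\epsilon)\,OPT .
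$$

Theorem 1, applied with $O(\epsilon^{-4})$ items and $P=O(\epsilon^{-5})$, bounds all lists by $2^{O(\log^2(1/\epsilon))}$. We solve at most one linear program for each member of the final list. Rescaling $\epsilon$ gives our main result.

**Theorem 2.** *Let $m$ be fixed. If all monotone closures $\hat f_i$ are supermodular, then a $(1-\epsilon)$-approximation for (P2) can be computed in time $2^{O(\log^2(1/\epsilon))}|I|^{O(1)}$. In particular, this holds for (P1) with all $a_i\ge0$.*

### 4.2. The competitive model: arbitrary profits

We first show that supermodularity cannot be weakened. The construction adapts the equal-cardinality partition argument for two knapsacks [3,4].

In Partition we are given positive integers $s_1,\dots,s_n$ with sum $2b$, and we ask whether some subset has sum $b$. Under ETH, Subset Sum on $n$ numbers cannot be solved in time $2^{o(n)}|I|^{O(1)}$ [4]. The same holds for Partition, since the standard reduction adds only two numbers.

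**Lemma 6.** *Fix a profit function $g$ whose monotone closure is not supermodular. Then (P2), restricted to instances with $f_i=g$ for all $i$, has no FPTAS unless $P=NP$. Under ETH it has no approximation scheme with running time $2^{o(1/\epsilon)}|I|^{O(1)}$.*

**Proof.** Passing to the closure does not change the optimum, so assume that $g$ is monotone. By the local characterization of supermodularity, there are a state $C$ and distinct knapsacks $j,k\notin C$ such that the numbers

$$
\alpha=g(C\cup\{j\})-g(C),\qquad \beta=g(C\cup\{k\})-g(C)
$$

satisfy

$$
\gamma:=\alpha+\beta-\bigl(g(C\cup\{j,k\})-g(C)\bigr)>0 .
$$

Monotonicity gives $\alpha\ge\gamma$ and $\beta\ge\gamma$.

Given an instance of Partition, create $n$ items of weights $b+1+s_i$ and $n$ dummy items of weight $b+1$. Knapsacks $j$ and $k$ get capacity $n(b+1)+b$, which is half the total weight. The knapsacks in $C$ are large enough for all items, and the remaining knapsacks have capacity zero.

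By monotonicity we may put every item into all knapsacks of $C$. If $X$ and $Y$ are the contents of $j$ and $k$, the profit is then

$$
2n\,g(C)+\alpha|X|+\beta|Y|-\gamma|X\cap Y| .
$$

The capacities force $|X|,|Y|\le n$. So the profit equals $V=2n\,g(C)+n(\alpha+\beta)$ if $X$ and $Y$ are disjoint sets of size $n$, and it is at most $V-\gamma$ otherwise.

In the first case, $X$ and $Y$ split the items and fill both knapsacks exactly. The numbers $s_i$ belonging to $X$ then sum to $b$. Conversely, a solution of Partition yields such sets $X$ and $Y$ when both of its sides are padded with dummy items to size $n$.

Hence an approximation with $1/\epsilon=\lceil2V/\gamma\rceil=O(n)$ decides Partition. Both claims follow. □

For (P1) with $p_i=1$ and $a_i=a<0$, the closure has the value $\max\{1,2+2a\}<2$ on $\{1,2\}$. So Lemma 6 applies to every fixed negative modifier.

We now match this bound for arbitrary profit functions, by an argument in the style of colour coding [17]. The idea is to prescribe for each item the only large state it may take. The weight spent on each large state can then be minimized separately.

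We use the following result of Naor, Schulman and Srinivasan [18]. For $k\le\nu$, one can construct in time $2^kk^{O(\log k)}\nu^{O(1)}$ a set of binary strings of length $\nu$ that shows all $2^k$ bit combinations on every set of $k$ positions. We encode states by $m$ bits and take $\nu=mn$ and $k=\min\{\nu,m^2/\epsilon\}$. This gives a family $\Phi$ of $2^{O(1/\epsilon)}n^{O(1)}$ maps $\varphi:N\to2^M$ such that every assignment of states to at most $m/\epsilon$ items extends to a member of $\Phi$.

Fix $\varphi\in\Phi$. For each knapsack $j$, fix a unit $u_j=\epsilon2^t/n$, where $t$ is an integer with $0\le t\le\log(W_j+1)$. Call a packing *admissible* if every item $i$ that is in a large state has the state $\varphi(i)$.

The items fall into $2^m$ classes $N_A=\varphi^{-1}(A)$. The *cost* of an admissible packing $\sigma$ of one class is the total weight of its items in large states. Its *signature* consists of the $m+1$ integers

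$$
\sum_{i\in N_A}\left\lfloor\frac{n\,f_i(\sigma_i)}{\epsilon U}\right\rfloor
\qquad\text{and}\qquad
\sum_{\substack{i\in N_A:\ j\in\sigma_i,\\ \sigma_i\text{ small for }i}}\left\lceil\frac{w_i}{u_j}\right\rceil\quad(j\in M).
$$

The first entry is at most $n^2/\epsilon$. We consider only signatures whose other entries are at most $3n/\epsilon$, so there are $(n/\epsilon)^{O(1)}$ of them. Costs and signatures are sums of non-negative contributions of single items. The usual item-by-item dynamic program therefore finds a cheapest admissible packing for each attainable signature in polynomial time.

**Algorithm 2.** Try all $\varphi\in\Phi$, all units $u_1,\dots,u_m$ and all choices of one attainable signature per class. Join the corresponding cheapest packings and retain only the items in large states. If these respect the capacities, complete the packing with all other items. Return the best packing obtained.

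Since $m$ is fixed, the running time is $2^{O(1/\epsilon)}|I|^{O(1)}$.

**Lemma 7.** *Algorithm 2 earns at least $(1-6\epsilon)\,OPT$.*

**Proof.** Let $\sigma$ be optimal, and take $\varphi\in\Phi$ such that $\sigma$ is admissible. Let $\ell_j$ be the load that the items in small states put on knapsack $j$ under $\sigma$. Take $u_j=\epsilon2^t/n$ with $2^t\le\ell_j<2^{t+1}$, or with $t=0$ if $\ell_j=0$. The $j$th load entries of the signatures of $\sigma$ sum to at most $\ell_j/u_j+n\le3n/\epsilon$. So the algorithm considers these signatures. Let $\tau$ be the joined packing that it finds for them.

In any admissible packing, the load of the large states on knapsack $j$ is the sum of the costs of the classes $N_A$ with $j\in A$. This load is no greater under $\tau$ than under $\sigma$. Thus the retained items are feasible and leave capacities $c_j\ge\ell_j$.

The small states of $\tau$ put a load of at most $\ell_j+nu_j\le(1+\epsilon)\ell_j$ on knapsack $j$ if $\ell_j>0$, and no load if $\ell_j=0$. We therefore obtain a feasible solution of (P3) by giving each of these items its state under $\tau$ with coefficient $1/(1+\epsilon)$, and the state $\emptyset$ with the remaining coefficient.

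The first entries of the signatures show that $f(\tau)\ge OPT-\epsilon U$. By Lemma 3, the algorithm earns at least

$$
\frac{OPT-\epsilon U}{1+\epsilon}-\epsilon U\ge OPT-3\epsilon U\ge(1-6\epsilon)\,OPT. \qquad\square
$$

Theorem 2 and Lemmas 6 and 7 together classify all sets of profit functions.

**Theorem 3.** *Fix $m$ and a set $\Gamma$ of profit functions, and restrict (P2) to instances with all $f_i\in\Gamma$.*

1. *If every member of $\Gamma$ has a supermodular monotone closure, then there is an approximation scheme with running time $2^{O(\log^2(1/\epsilon))}|I|^{O(1)}$.*
2. *Otherwise there is a scheme with running time $2^{O(1/\epsilon)}|I|^{O(1)}$ and, under ETH, none with running time $2^{o(1/\epsilon)}|I|^{O(1)}$.*

### 4.3. The mixed case

Suppose that only $r$ items have a closure that is not supermodular. In (P1), these are the items with $a_i<0<p_i$. We can enumerate their states in $2^{mr}$ ways and apply Theorem 2 to the other items with the remaining capacities. Using Algorithm 2 instead when $r>1/\epsilon$, we obtain the running time

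$$
2^{O(\min\{r,\,1/\epsilon\}+\log^2(1/\epsilon))}\,|I|^{O(1)} .
$$

The instances of Lemma 6 have $r=\Theta(1/\epsilon)$. So under ETH, the term $\min\{r,1/\epsilon\}$ cannot be replaced by $o(\min\{r,1/\epsilon\})$.

### 4.4. Multi-period problems

In the *generalized incremental knapsack problem* [19] there are periods $1,\dots,T$ with capacities $W_t$. An item inserted in period $t$ earns $p_{it}\ge0$ and occupies the knapsack in all periods $t,\dots,T$. The ordinary incremental problem is a special case.

Let $m=T$, and let $f_i(A)$ be the largest $p_{it}$ with $\{t,\dots,T\}\subseteq A$, or zero if there is no such $t$. Solutions of the two problems convert into each other without loss of profit. With $\bar p_{it}=\max_{s\ge t}p_{is}$ and $\bar p_{i,T+1}=0$, we have

$$
f_i(A)=\sum_{t=1}^T(\bar p_{it}-\bar p_{i,t+1})\cdot\mathbf 1\bigl[\{t,\dots,T\}\subseteq A\bigr].
$$

Each indicator is supermodular and each coefficient is non-negative. So $f_i$ is supermodular.

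In *multistage knapsack* [7], an item earns a profit in each step in which it is packed. It also earns a non-negative bonus whenever its status is the same in two consecutive steps. If $x,y\in\{0,1\}$ are the two statuses, the bonus is a non-negative multiple of $1-x-y+2xy$, which is supermodular. When the weights do not depend on the step, this is again an instance of (P2), and Theorem 2 applies.

**Corollary 1.** *For every fixed $T$, the following problems have approximation schemes with running time $2^{O(\log^2(1/\epsilon))}|I|^{O(1)}$: generalized incremental knapsack with $T$ periods, and multistage knapsack with $T$ steps and step-independent weights.*

## 5. Remarks

We have not decided whether the beneficial model has an FPTAS. Theorem 1 does show that the usual way of excluding one is unlikely to work. If the problem were NP-hard for polynomially bounded integer profits and modifiers, then every problem in NP could be solved in quasi-polynomial time. On the other hand, a bound polynomial in $n$ and $P$ in Theorem 1 would turn Algorithm 1 into an FPTAS. We know of no supermodular instances, for fixed $m$, that violate such a bound.

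Our results concern the cooperative optimum. They can replace the corresponding subroutine in the leader's algorithms of [6], but they do not settle the complexity of the bilevel problem itself. The exchange in Lemma 2 changes the options of a selfish follower, and it would be interesting to know whether some version of it survives the follower's optimality condition.
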